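# A Quasi-Polynomial Time Constant Factor Approximation for Changeover Scheduling with Stationary Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine that makes one product at a time must meet dynamic demands without backlogging, and pays changeover, setup and holding costs. We study how well this problem can be approximated when costs vary by product but not over time, changeovers are instantaneous and sequence independent, and production in each period is all or nothing. For a horizon of $T$ periods, we give a deterministic algorithm that finds a schedule costing at most 406 times the optimum in quasi-polynomial time, $T^{O(\log^8 T)}$. For every fixed $\varepsilon>0$, we also obtain a factor of $O(T^{\varepsilon})$ in polynomial time. These guarantees hold for any number of products and any feasible demands, and use no extra capacity. To our knowledge they are the first for this model. We also show that approximation within some constant greater than one is NP-hard, and that a linear program containing every valid single product inequality can underestimate the optimum by a factor of $\sqrt T/5$.

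---

Scheduling several products on one facility requires balancing three concerns. Long runs save changeovers, short runs save inventory, and a run of one product displaces all the others. The dynamic, deterministic model of this tradeoff is often called the discrete lot-sizing and scheduling problem.

Magnanti and Vachani (1987) described two obstacles to solving it. Heuristics designed for constant demand perform poorly, and dynamic programming takes time exponential in the number of products. They proposed strengthening the linear programming relaxation with facets of the single product problem, and found that these facets nearly closed the integrality gap on their test problems. Their work leaves a basic question open: with many products, can any method avoid the combinatorial explosion and still guarantee a good schedule?

We answer this question for stationary costs. Single product inequalities cannot supply a good worst case bound, even for two products. Dynamic programming can, once its state space is compressed. We group products with similar costs into classes, and show that the exponentially many states of a class can be replaced by a short catalog computed in advance. Every schedule can be imitated by states from the catalog, with a constant factor more changeovers and no increase in the inventory or setup periods of any class. The imitation must never lose a period of production, since the machine may be fully utilized.

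The result is a constant factor approximation in quasi-polynomial time. The factor cannot be brought arbitrarily close to one unless every problem in NP has a quasi-polynomial time algorithm. Our algorithms are not practical, and we do not obtain a constant factor in polynomial time.

Section 1 reviews earlier work. Section 2 states the model and bounds the strength of single product inequalities. Section 3 reduces the problem to the construction of catalogs. Section 4 gives a simple catalog and the polynomial time algorithm, and Section 5 proves the main result. Section 6 establishes the limits on approximation.

## 1. Literature

Glassey (1968) and Gascon and Leachman (1988) gave dynamic programs whose size grows exponentially with the number of products. Bruno and Downey (1978) and Salomon et al. (1991) studied the complexity of exact optimization. Karmarkar and Schrage (1985) and Fleischmann (1990) used Lagrangean relaxation to separate the products.

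Following Magnanti and Vachani, van Hoesel and Kolen (1994) and Magnanti and Sastry (2002) developed stronger single product formulations. Gicquel and Minoux (2014) proposed inequalities involving several products for a sequence dependent model. We know of no earlier nontrivial approximation guarantee for the problem with product dependent changeover and holding costs.

Guarantees are known for two related models. Levi, Lodi and Sviridenko (2008) and Li (2017) obtained constant factors for capacitated multi-item lot sizing in which one fixed charge pays for all the items in an order. That model has no changeovers.

The closest results concern reordering buffers, which become a special case of our problem without holding or setup costs when time is reversed. Avigdor-Elgrabli and Rabani (2013) gave a polynomial time constant factor algorithm for equal changeover costs. For unequal costs, Im and Moseley (2015) obtained a factor triply logarithmic in the buffer size and the cost ratio. Holding costs create a further difficulty: it may pay to interrupt a product with expensive changeovers in favor of one with expensive inventory.

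We use several familiar ideas. Rounding data into polylogarithmically many classes is standard in quasi-polynomial time algorithms; see, for example, Höhn, Mestre and Wiese (2018). The selection rule in Section 5 resembles the facility selection rule of Mettu and Plaxton (2003). Its analysis uses Lagrangean prices, and it limits the contribution of each product in the spirit of the knapsack cover inequalities of Carr et al. (2000).

## 2. Problem Statement and Formulation

We make the following assumptions.

**A1:** A changeover takes no time, and its cost does not depend on the preceding product.

**A2:** In each period the machine makes either nothing or a full period's output of one product, which we call a unit.

**A3:** The machine starts with no setup. It may keep a setup while idle.

**A4:** Product $p$ has a changeover cost $K_p$, a cost $s_p$ for each period in which it is set up, and a holding cost $h_p$ per unit per period. These costs are nonnegative rationals that do not depend on the period.

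Magnanti and Vachani allow time dependent costs, although their test problems satisfy A4. Section 6 shows that time dependent changeover costs make every approximation factor NP-hard to achieve.

### Problem Formulation

There are $P$ products and $T\ge2$ periods, and the demands $d_{pt}$ are nonnegative integers. The variables $w_{pt}$, $y_{pt}$ and $z_{pt}$ indicate production, setup and changeover, with $y_{p0}=0$.

**CSP**

$$\text{Minimize}\quad \sum_{t=1}^T\sum_{p=1}^P\{K_pz_{pt}+s_py_{pt}+h_pI_{pt}\} \tag{1}$$

subject to

$$I_{pt}=\sum_{j=1}^t(w_{pj}-d_{pj})\ge0,\qquad I_{pT}=0\qquad\text{for all }p,t \tag{2}$$

$$w_{pt}\le y_{pt},\quad z_{pt}\ge y_{pt}-y_{p,t-1},\quad w_{pt},y_{pt},z_{pt}\in\{0,1\}\qquad\text{for all }p,t \tag{3}$$

$$\sum_{p=1}^P y_{pt}\le1\qquad\text{for all }t. \tag{4}$$

Let $v(\mathrm{CSP})$ be the optimal value. The objective of Magnanti and Vachani exceeds (1) by a nonnegative constant, so our approximation factors hold for it as well. Our lower bounds refer to (1).

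We assume that the instance is feasible and that every product has positive demand. Thus $P$ and the total demand are at most $T$. Stated running times omit a factor polynomial in the length of the cost data.

A *run* of product $p$ is a maximal interval of periods with $y_{pt}=1$. We always take $z$ as small as possible, so each run incurs one changeover. For a schedule $\sigma$, let $K(\sigma)$ be its changeover cost and $H(\sigma)$ the sum of its setup and holding costs.

### The Strength of Single Product Inequalities

Let $\mathrm{CSP}^*$ be the linear program obtained by replacing (2) and (3), for each product, by the convex hull of their solutions. It is at least as strong as any relaxation built from (4) and single product cuts or reformulations.

**Proposition 1.** For every even $T$, some instance with two products has $v(\mathrm{CSP})\ge(\sqrt T/5)\,v(\mathrm{CSP}^*)>0$.

**Proof.** Product 1 has unit demand in every even period, with $h_1=1$. Product 2 has unit demand in each of the last $T/2$ periods, with $K_2=T$. All other costs are zero.

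For product 1, average the schedules that use the odd periods and the even periods. For product 2, average the schedules that use the first half and the second half of the horizon. The result satisfies (4). Since product 2 needs a changeover, $T\le v(\mathrm{CSP}^*)\le5T/4$.

In an integer solution, a run of product 2 of length $k$ contains at least $\lfloor k/2\rfloor$ demands for product 1. The $i$th of these is held for at least $2i-1$ periods. The run therefore accounts for a cost of at least
$$T+(k-1)^2/4\ \ge\ k\sqrt T/2 .$$
The run lengths sum to $T/2$, so $v(\mathrm{CSP})\ge T^{3/2}/4$. ∎

### Reversing Time

In Sections 3 through 5 we number the periods backward. Each unit of demand becomes an *order* that arrives in some period and must be produced in that period or later.

Let $N_p(t)$ and $W_p(t)$ count the orders of product $p$ that have arrived and been produced, respectively, by period $t$. Constraints (2) become $W_p(t)\le N_p(t)$, with equality at $T$. The holding cost is $h_p\sum_t[N_p(t)-W_p(t)]$. The numbers of runs and setup periods do not change.

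## 3. Approximating the Multiple Product Model by a Shortest Path Problem

Partition the products into *classes*, so that all products in a class $G$ have the same costs $K_G$, $s_G$ and $h_G$. Write $N_G(t)=\sum_{p\in G}N_p(t)$.

### Plans

A *plan* specifies three things in each period $t$:

(i) an active product $\ell_t$, with $\ell_t=0$ if there is none;

(ii) whether one unit is produced for the class of $\ell_t$ (nothing is produced if $\ell_t=0$);

(iii) an integer vector $a(t)$ with $0\le a_p(t)\le N_p(t)$.

We interpret $a_p(t)$ as a number of orders released for production, and set $a(0)=0$. The vectors need not be monotone in $t$. An *increase* is a pair $(p,t)$ with $a_p(t)>a_p(t-1)$.

Let $W_G(t)$ be the cumulative production of class $G$. We require $W_G(T)=N_G(T)$ and, for all $t$,

$$W_G(t)\le\sum_{p\in G\setminus\{\ell_t\}}a_p(t)+\sum_{p\in G\cap\{\ell_t\}}N_p(t). \tag{5}$$

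An *active interval* is a maximal interval with the same nonzero active product. If class $G$ has $r_G$ active intervals and $i_G$ increases, we define the cost of the plan to be

$$\sum_GK_G(r_G+2i_G)+\sum_{t:\ell_t\ne0}s_{\ell_t}+\sum_Gh_G\sum_t[N_G(t)-W_G(t)]. \tag{6}$$

**Proposition 2.** A plan can be converted in polynomial time into a feasible schedule of no greater cost.

**Proof.** Keep a first-in first-out queue for each class. At an increase $(p,t)$, take all orders of $p$ that have arrived by $t$ and are neither produced nor queued, and append them to the queue as one *lot*. At least $a_p(t)$ orders of $p$ are then produced or queued at every time $t$.

When the plan produces for class $G$, make the first order in its queue. If the queue is empty, make a waiting order of $\ell_t$. Such an order exists, since otherwise $W_G(t-1)$ would already be at least the right side of (5). Within an active interval, leave the machine off until the first production, and afterwards keep the current setup in idle periods. Leave the machine off outside active intervals.

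This schedule is feasible. Its holding cost is the last term of (6), and its setup cost is at most the middle term. A run can begin only at the first production of an active interval, at the first order of a lot, or at the production following the last order of a lot. Class $G$ therefore has at most $r_G+2i_G$ runs. ∎

### Catalogs

Fix a class $G$, and list its $n\le T$ orders by arrival time, breaking ties arbitrarily. For each *step* $u=0,\dots,n$, let $x_p(u)$ be the number of the first $u$ orders that belong to $p$. We call it the *position* of $p$. Exactly one position changes from one step to the next.

A *batching* assigns to each $p\in G$ a set of *breakpoints* $C_p\subseteq\{1,\dots,x_p(n)\}$ that contains $x_p(n)$. Its size is $m=\sum_p|C_p|$, so $|G|\le m\le n$. Let $a_p^*(u)$ be the largest element of $C_p\cup\{0\}$ that is at most $x_p(u)$. Thus $a_p^*(u)$ counts the orders in batches that have completely arrived.

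A sequence of vectors $a(0),\dots,a(n)$ *covers* the batching if

$$\sum_{p\in G\setminus\{\ell\}}a_p(u)\ \ge\sum_{p\in G\setminus\{\ell\}}a_p^*(u)\qquad\text{for all }u\text{ and all }\ell\in G\cup\{0\}. \tag{7}$$

This condition allows a surplus of some products to make up for a shortage of others.

A *$\gamma$-catalog* consists of sets $\mathcal A(u)$ of integer vectors between $0$ and $x(u)$ with the following property: every batching of size $m$ is covered by a sequence that has $a(u)\in\mathcal A(u)$ for all $u$ and at most $\gamma m$ increases. The *width* of the catalog is $\max_u|\mathcal A(u)|$. The same sets must serve for all batchings.

**Proposition 3.** Suppose that for every class we can construct a $\gamma$-catalog of width at most $Z$, where $Z\ge T$, in time polynomial in $Z$. Let $\Gamma=1+2\gamma$, let $\beta>1$ be rational, and let $\kappa\ge0$ be the least integer with $\beta^\kappa\ge3\Gamma T^2/(\beta-1)$. Then in time $Z^{O((\kappa+2)^3)}$ we can find a feasible schedule whose cost is at most
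$$(2\beta-1)\,[\Gamma K(\sigma)+H(\sigma)]$$
for every feasible schedule $\sigma$.

**Proof.** Let $V$ be the largest cost coefficient that $\sigma$ pays at least once. We try each of the at most $3P$ candidates for $V$ and keep the best schedule found.

Replace every coefficient above $V$ by $\infty$, with the convention $\infty\cdot0=0$. Round every other coefficient up to the nearest of $V,V/\beta,\dots,V/\beta^\kappa$. The products now form at most $(\kappa+2)^3$ classes. Schedule $\sigma$ makes at most $3T^2$ payments, so after rounding its value of $\Gamma K+H$ is at most
$$\beta[\Gamma K(\sigma)+H(\sigma)]+3\Gamma T^2V\beta^{-\kappa}\le(2\beta-1)[\Gamma K(\sigma)+H(\sigma)].$$

Construct a layered network. A node in layer $t$ records $\ell_t$ and, for each class, the number $W_G(t)$ and a vector from its set $\mathcal A(N_G(t))$. Keep only the nodes that satisfy (5), and require $W_G(T)=N_G(T)$ in the last layer. Join nodes in consecutive layers when their production counts are consistent with (ii). Every term of (6) is determined by consecutive nodes. A shortest path therefore gives a cheapest plan that uses the catalogs, within the stated time.

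It remains to exhibit a good plan. Let $C_p$ consist of the positive values of $W_p$ at the ends of the runs of $p$ in $\sigma$. The size of this batching in class $G$ is at most the number of runs in that class. Whenever $p$ is not set up in period $t$, we have $W_p(t)\le a_p^*(N_G(t))$.

Take the active products and production periods from $\sigma$. In period $t$, use for class $G$ the vector at step $N_G(t)$ of a covering sequence from its catalog. Then (7) implies (5), and $i_G\le\gamma r_G$. The plan costs at most the rounded value of $\Gamma K+H$. Proposition 2 completes the proof, because rounding has not decreased any cost. ∎

The same proof applies to the variant in which an idle period destroys the setup. We simply require plans to produce whenever $\ell_t\neq0$.

## 4. A Polynomial Time Algorithm

Our first catalog repeatedly releases the products with the most unreleased orders.

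**Proposition 4.** Let $\beta\ge2$ and $k\ge1$ be integers with $\beta^k\ge T$. Every class has a $3k\beta$-catalog of width at most $(T+1)^{2k}$, which can be constructed in time $T^{O(k)}$.

**Proof.** Choose steps $u_{k-1}\le\dots\le u_0\le u$ and numbers $\mu_{k-1},\dots,\mu_0\in\{0,\dots,|G|\}$. Start with $a^k=0$. For $i=k-1,\dots,0$, obtain $a^i$ from $a^{i+1}$ by raising to $x_p(u_i)$ the $\mu_i$ coordinates with the largest gaps $x_p(u_i)-a_p^{i+1}$, breaking ties by index. Let $\mathcal A(u)$ be the set of all resulting vectors $a^0$.

Given a batching, number its breakpoints $0,\dots,m-1$ in the order in which they are reached. A *block of level $i$* consists of the breakpoints whose numbers have a given quotient on division by $\beta^i$.

Before the first breakpoint, use $a(u)=0$. Afterwards, let $B_0\subseteq\dots\subseteq B_k$ be the blocks containing the last breakpoint reached by step $u$. Let $u_i$ be the step of the first breakpoint in $B_i$, let $\mu_i=\min\{|G|,2|B_{i+1}|+1\}$, and use $a(u)=a^0$.

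The vector $a^i$ depends only on $B_i$, and $a^0\ge a^i$. Hence a coordinate can increase at step $u$ only if it is raised for a block that begins at $u$. Each block $B_{i+1}$ has at most $\beta$ subblocks of level $i$, and each of them raises at most $3|B_{i+1}|$ coordinates. There are thus at most $3k\beta m$ increases.

To verify (7), fix $u$ and $\ell$. For $i\ge1$, let $\Pi_i$ be the set of products whose last breakpoint reached by step $u$ lies in $B_i$. Let $\Pi_0=\emptyset$, and define
$$E_i=\sum_{p\in\Pi_i\setminus\{\ell\}}a_p^*(u)+\sum_{p\in G\setminus(\Pi_i\cup\{\ell\})}a_p^i .$$
Then $E_0$ and $E_k$ are the left and right sides of (7), so it suffices to show that $E_i\ge E_{i+1}$.

In passing from $E_{i+1}$ to $E_i$, only the terms with $p\in\Pi_{i+1}\setminus\Pi_i$ can decrease. There are at most $|B_{i+1}|$ of them, and each has $a_p^*(u)\le x_p(u_i)$. If every coordinate is raised, no term decreases. Otherwise, each loses at most the largest gap $\delta$ among the coordinates not raised. In that case at least $|B_{i+1}|$ raised products lie outside $\Pi_{i+1}\cup\{\ell\}$, and each gains at least $\delta$. ∎

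**Theorem 1.** Under A1–A4, for every fixed $\varepsilon>0$, CSP has a polynomial time $O(T^\varepsilon)$-approximation algorithm.

**Proof.** Apply Propositions 3 and 4 with $k=\lceil2/\varepsilon\rceil$ and $\beta=\lceil T^{1/k}\rceil$. Then $\kappa=O(k)$, so the running time is $T^{O(k^4)}$. The factor is $(2\beta-1)(1+6k\beta)=O(kT^{2/k})$. ∎

## 5. A Constant Factor Algorithm

Proposition 4 pays for each breakpoint at every level, so it cannot give a factor better than order $\log T$. We now construct a catalog with constant $\gamma$.

All products in a class will decide their releases by reading a few common clocks. We first show that the decision at any step depends on only a few nearby ticks. We then choose the speeds of the clocks so that surpluses nearly balance shortages. Finally, we correct a few coordinates explicitly.

Fix a class $G$. Let $J$ be the least integer with $2^J>T$, and let $L=J+1$.

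### Clocks and Marks

A *cell of rank $j$* is an integer interval $[c,c+2^j)$ in which $c$ is a multiple of $2^j$. Two cells are either nested or disjoint.

A *clock system* has, for each level $i=0,\dots,J$, an infinite nondecreasing sequence of steps, called *ticks*, that is eventually equal to $n$. A *pair* consists of two consecutive ticks of the same level.

Fix a product $p$, and call $x_p(\tau)$ the position of the tick $\tau$. For a pair $e=(\tau,\tau')$ of level $i$, let
$$Q(e)=[c(e),\,c(e)+2^{j(e)})$$
be the smallest cell of rank at least $i$ that contains both positions. We call $j(e)$ the *rank* of $e$. Let $r(e)=x_p(\tau')$, and define the *window* of $e$ as
$$\Delta(e)=(c(e)-2^{j(e)},\ r(e)].$$

**Selection rule.** Consider the pairs in order of increasing rank. Select $e$ unless $\Delta(e)$ contains a mark of strictly smaller rank. A selected pair places a *mark* of rank $j(e)$ at $c(e)$.

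The rule can be applied to any set of pairs, and it always ensures that

$$\text{the window of each pair }e\text{ in the set contains a mark of rank at most }j(e). \tag{8}$$

Apply the rule to all pairs. Let $b_p(u)$ be the largest mark that is at most $x_p(u)$, or $0$ if there is none.

**Proposition 5.** Fix a product $p$ and a step $u$. Split each clock into a finite initial segment of *past* ticks, all at most $u$, and the remaining *future* ticks, all at least $u$. At each level, call the last $2L$ past ticks (all of them, if there are fewer) and the first $2L$ future ticks *visible*. Then applying the selection rule only to the pairs of visible ticks gives the same value $b_p(u)$.

**Proof.** Write $x=x_p(u)$, and suppose that the two values differ. Let $\mathcal S$ and $\mathcal S'$ denote, in either order, the set of all pairs and the set of visible pairs.

Let $e$ be selected in $\mathcal S$, with $c=c(e)$ and $j=j(e)$, and let $\bar x\ge\max\{x,c\}$. Call $(e,\bar x)$ a *witness* if it satisfies the following conditions.

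(i) $\mathcal S$ has no mark of rank at most $j$ in $(c,\bar x]$, and $\mathcal S'$ has none in $[c,\bar x]$.

(ii) No visible pair has its window inside $(c,x]$.

(iii) For each level $i\le j$, at most $J-j$ visible ticks of level $i$ have positions in $[x,\bar x)$.

The larger of the two values gives a witness with $\bar x=x$, where (ii) follows from (8). Choose a witness of least rank, and put $Q=Q(e)$. We will construct a witness of smaller rank.

*(1) An exchange property.* By (i) and the selection of $e$,

$$\mathcal S\text{ has no mark of rank less than }j\text{ in }(c-2^j,\ \max\{\bar x,r(e)\}]. \tag{9}$$

Suppose that a visible pair $f$ of level at most $j$ has both positions in $Q$, and that $r(f)\le\max\{\bar x,r(e)\}$. Then $Q(f)\subseteq Q$, and $\Delta(f)$ lies in the interval in (9). By (8), $f$ has rank $j$. Thus $Q(f)=Q$, and $f$ is selected in $\mathcal S$. We may therefore replace $e$ by $f$ in the witness.

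*(2) We may take $e$ to be visible.* Let $i\le j$ be the level of $e$.

If $e$ has an invisible future tick, the $2L$ visible future ticks of level $i$ have positions in $[x,r(e)]$. By (iii), at least two lie in $[\bar x,r(e)]\subseteq Q$, and the exchange property applies.

If $e$ has an invisible past tick, the $2L$ visible past ticks of level $i$ have positions in $[c,x]$. For $l\ge j$, let $c_l$ be the least multiple of $2^l$ that is at least $c+2^l$. Then $c_j=c+2^j$ and $c_J\ge2^J$, and $[c_l,c_{l+1})$ consists of at most two cells of rank $l$. Two of these ticks in one such cell would give a visible pair with its window inside $(c,x]$, contrary to (ii). So at most $2J$ of the ticks lie outside $Q$. At least two lie in $Q$, and the exchange property applies again.

Among the visible replacements, choose $e$ with $r(e)$ least. By the exchange property, $[\bar x,r(e))$ then contains the position of at most one visible tick of each level $i\le j$.

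*(3) A witness of smaller rank.* The pair $e$ belongs to $\mathcal S'$ and, by (i), is not selected there. So $\mathcal S'$ has a mark of rank less than $j$ in $\Delta(e)$. Put $\bar x'=\max\{\bar x,r(e)\}$. Among the pairs of rank less than $j$ that are selected in $\mathcal S'$, choose $e'$ with $c'=c(e')\le\bar x'$ as large as possible. Then $c'>c-2^j$.

We check that $(e',\bar x')$ is a witness with $\mathcal S$ and $\mathcal S'$ exchanged. Condition (i) follows from the choice of $e'$ and from (9). Condition (iii) holds because each count has grown by at most one and the rank has fallen.

For (ii), suppose that a visible pair $f$ has $\Delta(f)\subseteq(c',x]$. By condition (ii) for $e$, the left endpoint of $\Delta(f)$ is less than $c$, so it lies strictly between $c-2^j$ and $c$. This endpoint is a multiple of $2^{j(f)}$, and hence $j(f)<j$. Now (8), applied to $f$ in $\mathcal S$, contradicts (9).

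Thus $(e',\bar x')$ is a witness of smaller rank, a contradiction. ∎

### Setting the Clocks

Fix a batching of size $m$. Product $p$ is *short* at step $u$ if its *shortage* $g_p(u)=a_p^*(u)-b_p(u)$ is positive. It is *short at level $j$* if, in addition,

$$2^{j+1}\le x_p(u)-b_p(u)+1<2^{j+2}. \tag{10}$$

Each short product has exactly one level $j\in\{0,\dots,J\}$, and it satisfies $g_p(u)<2^{j+2}$. We measure shortage and surplus by

$$D_j(u)=\sum_{p\text{ short at level }j}\left(\frac{4g_p(u)}{2^j}+\frac1L\right),\qquad S_j(u)=\bigl|\{p:\ b_p(u)-a_p^*(u)\ge2^j\}\bigr|.$$

Let $M=72L^2$.

**Proposition 6.** For every batching of size $m$, there is a clock system such that

(i) $D_j(u)\le S_j(u)+2M$ for all $j$ and $u$, and

(ii) the number of distinct positive marks, summed over the products, is at most $201m$.

**Proof.** We begin with an observation. Suppose that a pair $(\tau,\tau')$ of level $j$ has both positions for $p$ in one cell of rank $j$. By (8), $b_p(\tau')\ge x_p(\tau')-2^{j+1}+2$. Therefore,

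$$p\text{ is not short at level }j\text{ at step }\tau'. \tag{11}$$

*(1) Clocks from prices.* Put $\eta=1/(L(n+1))$. Consider prices $\lambda_{ju}\in[\eta,2]$ for $0\le j\le J$ and $0\le u\le n$. Let $\Phi_j$ be the continuous function on $[0,n+1]$ with $\Phi_j(0)=0$ and slope $\lambda_{ju}$ on $[u,u+1]$. For $k=0,1,2,\dots$ and $\theta\in[0,1)$, define
$$\zeta_{jk}=\Phi_j^{-1}\bigl(\min\{k,\Phi_j(n+1)\}\bigr),\qquad \tau_{jk}^\theta=\min\{n,\lfloor\zeta_{jk}+\theta\rfloor\}.$$

Each $\theta$ gives a clock system. We will use the one with $\theta=0$. In it, every interval of steps whose level $j$ prices sum to at least 2 contains two consecutive ticks of level $j$.

Let $F_{ju}^\theta$ be the value of $D_j(u)-S_j(u)$ in system $\theta$, and let $\bar F_{ju}=\int_0^1F_{ju}^\theta\,d\theta$. The numbers $\zeta_{jk}$ are continuous in $\lambda$, and they equal $n+1$ for $k\ge2(n+1)$. At any given $\lambda$, the clock system is thus locally constant in $\lambda$ for all but finitely many $\theta$. By bounded convergence, $\bar F$ is continuous in $\lambda$.

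We claim that

$$|\bar F_{ju}-F_{ju}^0|\le M. \tag{12}$$

Declare a tick to be past if its value for $\theta=0$ is less than $u$. Since $\tau^0\le\tau^\theta\le\tau^0+1$, this split satisfies the hypothesis of Proposition 5 for every $\theta$. There are at most $4L^2$ visible ticks. Each moves by at most one step, which changes its position for at most one product.

Hence $b_p(u)$ differs between systems $0$ and $\theta$ for at most $4L^2$ products. The contribution of a product to $F_{ju}^\theta$ is determined by $b_p(u)$ and lies in $[-1,17]$. This proves (12).

*(2) Equilibrium prices.* Map each $\lambda_{ju}$ to the point of $[\eta,2]$ nearest to $\lambda_{ju}+\bar F_{ju}-M$. This is a continuous map of a box into itself, so by Brouwer's theorem it has a fixed point. From now on, use these prices and $\theta=0$.

If $\lambda_{ju}<2$, then $\bar F_{ju}\le M$, so $F_{ju}^0\le2M$. If $\lambda_{ju}=2$, then step $u$ carries two ticks of level $j$, and $D_j(u)=0$ by (11). This proves (i).

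If $\lambda_{ju}>\eta$, then $\bar F_{ju}\ge M$, so $S_j(u)\le D_j(u)$. Since $S_j(u)\le|G|\le m$ in all cases,

$$\sum_{j,u}\lambda_{ju}S_j(u)\le m+\sum_{j,u}\lambda_{ju}D_j(u). \tag{13}$$

*(3) The total price of shortage.* For a breakpoint $q\in C_p$, let
$$U(p,q)=\{u:\ a_p^*(u)=q>b_p(u)\}.$$
This set is an interval of steps, possibly empty. On it, $b_p(u)$ is constant, and so the shortage is a constant $g$.

Fix a level $j$. By (10), the steps of $U(p,q)$ at which $p$ is short at level $j$ have positions in at most three cells of rank $j$. For each cell these steps form an interval. The level $j$ prices of that interval sum to less than 2, for otherwise it would contain a pair contradicting (11).

The total price at level $j$ is therefore less than 6. Only levels with $2^{j+2}>g$ occur, and over these levels $\sum_j g/2^j<8$. Summing over all breakpoints gives

$$\sum_{j,u}\lambda_{ju}D_j(u)\le6(4\cdot8+1)\,m=198m. \tag{14}$$

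*(4) Counting marks.* For each positive mark of each product $p$, choose one selected pair $e$ that places it. Call the mark *close* if $\Delta(e)$ contains a breakpoint of $p$, and *distant* otherwise.

A breakpoint $q$ accounts for at most two close marks. First consider the chosen pairs with $c(e)\le q\le r(e)$. Their cells contain $q$, so two of equal rank place the same mark. If two had different ranks, the mark of smaller rank would lie in the window of the other pair, which the selection rule forbids.

Next consider the chosen pairs with $c(e)-2^{j(e)}<q<c(e)$. Here $c(e)$ is the least multiple of $2^{j(e)}$ above $q$. Again equal ranks give the same mark, and a mark of smaller rank would lie in the window of the other pair. There are thus at most $2m$ close marks.

Now let $e=(\tau_{ik}^0,\tau_{i,k+1}^0)$ place a distant mark $c$ for $p$. Since $c>0$, we have $c-2^{j(e)}\ge0$. At every step $u$ from the first tick through the second,
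$$b_p(u)\ge c\qquad\text{and}\qquad a_p^*(u)\le c-2^{j(e)}\le c-2^i.$$
So $p$ is counted in $S_i(u)$ at all these steps.

The second tick is less than $n$, because $x_p(n)$ is a breakpoint. Hence $\Phi_i$ grows by exactly 1 on $[\zeta_{ik},\zeta_{i,k+1})$. Distinct pairs of one level give disjoint intervals of this form. The number of distant marks is therefore at most
$$\sum_i\int_0^{n+1}S_i(\lfloor\zeta\rfloor)\,d\Phi_i(\zeta)=\sum_{i,u}\lambda_{iu}S_i(u),$$
which is at most $199m$ by (13) and (14). This proves (ii). ∎

The algorithm never computes these prices. They serve only to show that the network of Section 3 contains a cheap path.

### Correcting the Remaining Shortage

Proposition 6 leaves an additive error at each level. We remove it by recording a few breakpoints explicitly.

**Theorem 2.** Every class has a 202-catalog of width $T^{O(\log^5T)}$, which can be constructed in time $T^{O(\log^5T)}$.

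**Proof.** Let $R=(2M+1)L^2$. To generate a vector of $\mathcal A(u)$, choose a nondecreasing list of at most $4L$ steps for each level. Apply the selection rule to the consecutive pairs in these lists, and compute the resulting vector $b(u)$. Then overwrite at most $6RL$ coordinates $p$ with arbitrary integers in $[0,x_p(u)]$. These choices involve $O(L^5)$ integers between $0$ and $T$, which gives the bounds on width and time.

Fix a batching, and take the clocks of Proposition 6. Divide the nonempty intervals $U(p,q)$ into at most $L$ groups according to $\lfloor\log_2g\rfloor$, where $g$ is the shortage on the interval.

In each group perform $3R$ rounds. In a round, choose a minimal subfamily of the remaining intervals that covers their union, and remove it. A minimal cover by intervals contains each step at most twice. Consequently, each step lies in at most $6R$ chosen intervals of a group. Moreover, a step that lies in an unchosen interval lies in at least $3R$ chosen intervals of the same group.

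Set $a_p(u)=q$ if $u$ lies in a chosen interval $U(p,q)$, and set $a_p(u)=b_p(u)$ otherwise. By Proposition 5, $a(u)\in\mathcal A(u)$. A coordinate increases only when $b_p$ reaches a new positive mark or a chosen interval begins. There are thus at most $201m+m$ increases.

It remains to verify (7). Fix $u$ and $\ell$. Call a level *crowded* if at least $(2M+1)L$ products are short at that level. Let $E_j$ be the total shortage at level $j$ before correction, and let $E$ be the sum of $E_j$ over the crowded levels. At a crowded level, Proposition 6(i) gives
$$S_j(u)-1\ \ge\ D_j(u)-(2M+1)\ \ge\ 4E_j/2^j.$$
The powers of two up to a positive integer sum to at most twice that integer. The total surplus of the products other than $\ell$ therefore satisfies

$$\sum_{p\ne\ell}\max\{0,\,b_p(u)-a_p^*(u)\}\ \ge\ \frac12\sum_{j\text{ crowded}}2^j\,(S_j(u)-1)\ \ge\ 2E. \tag{15}$$

The correction does not change this surplus.

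At most $R$ products are short at uncrowded levels. If any of them are uncorrected, let $g$ be the largest shortage among those uncorrected. By the choice of intervals, at least $3R$ products have shortage greater than $g/2$ before correction. At least $2R$ of these are at crowded levels, so $E\ge Rg$.

The uncorrected shortage at uncrowded levels thus totals at most $E$. All uncorrected shortage totals at most $2E$, and (15) gives (7). ∎

**Theorem 3.** Under A1–A4, for every fixed $\varepsilon>0$, a deterministic algorithm with running time $T^{O(\log^8T)}$ finds a feasible schedule for CSP whose cost is at most
$$(1+\varepsilon)\,[\,405\,K(\sigma)+H(\sigma)\,]$$
for every feasible schedule $\sigma$. In particular, a schedule of cost at most $406\,v(\mathrm{CSP})$ can be found in this time.

**Proof.** We may assume that $\varepsilon$ is rational. Apply Proposition 3 to the catalogs of Theorem 2, with $\beta=1+\varepsilon/2$. Then $\Gamma=405$ and $\kappa=O(\log T)$. For the last statement, take $\varepsilon=1/405$. ∎

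## 6. Limits on Approximation

We return to the original direction of time, and show that the factor in Theorem 3 cannot be made arbitrarily close to one.

An instance of three dimensional matching consists of $\nu$ triples from $\{1,\dots,q\}^3$. An *element* is a pair $(k,i)$ consisting of a coordinate and a value, and a *matching* is a set of triples no two of which share an element. We use the following result of Petrank (1994). There are constants $B$ and $\delta\in(0,1)$ such that, when every element occurs in at least one and at most $B$ triples, it is NP-hard to distinguish instances with a matching of size $q$ from instances in which every matching has size at most $(1-\delta)q$.

Our numerical encoding adapts the reduction to 4-Partition in Garey and Johnson (1979).

**Theorem 4.** For some constant $\varepsilon_0>0$, it is NP-hard to approximate CSP within a factor of $1+\varepsilon_0$. This holds under A1–A4, even when all demands are 0 or 1, all $K_p=1$, all $s_p=0$, and only one product has a positive holding cost.

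**Proof.** Let $\rho=10q$. For each triple $(i_1,i_2,i_3)$, create a *slot* of
$$3\rho^4+i_3\rho^3+i_2\rho^2+i_1\rho+2$$
consecutive periods, followed by one separating period. These periods form the horizon. A separator product has unit demand in each separating period and holding cost $5\nu$.

For each element $(k,i)$, create as many products as there are triples containing it. Call one the *original* and the others *copies*. Each has total demand $\rho^4+i\rho^k+f$. For $k=1,2,3$, the value of $f$ is $2,0,0$ for originals and $0,1,1$ for copies. These $3\nu$ products have no holding cost. Each has its demand in the final periods of the horizon, one unit per period, so it may be produced at any time.

The total demand of these products equals the total length of the slots, so the machine is never idle. A set of whole products that exactly fills a slot has three members, because of the leading terms. Adding three demands causes no carries in base $\rho$. The products must therefore represent the three elements of the slot's triple, and the last digit forces them to be all originals or all copies.

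If there is a matching of size $q$, fill its slots with originals and the other slots with copies. This schedule costs $4\nu$.

Now suppose that every matching has size at most $(1-\delta)q$. A schedule that makes the separator early costs at least $5\nu$. Any other schedule has $\nu$ separator runs. For such a schedule, form a bipartite graph that joins each of the $3\nu$ products to the slots in which it is made. Every edge requires its own changeover.

Every component of this graph contains a slot. A component with only one slot fills it exactly. At most $\nu-q$ such components consist of copies, and those consisting of originals give a matching. So at most $\nu-\delta q$ components have only one slot, and there are at most $\nu-\delta q/2$ components in all.

The graph has $4\nu$ vertices, and hence at least $3\nu+\delta q/2$ edges. Since $q\le\nu\le Bq$, every schedule costs at least $4\nu\,(1+\delta/(8B))$. The horizon is polynomial in $q$, so any $\varepsilon_0<\delta/(8B)$ suffices. ∎

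Some restriction on the time dependence of costs is also necessary.

**Proposition 7.** If changeover costs may depend on the period, it is NP-hard to decide whether the optimal cost is zero, even when all products have the same costs. Hence every finite approximation factor is NP-hard to achieve.

**Proof.** Consider an instance of the strongly NP-complete problem 3-Partition (Garey and Johnson, 1979). It has $3q$ integers strictly between $B/4$ and $B/2$, with sum $qB$, which are to be divided into $q$ sets of sum $B$.

Divide a horizon of $qB$ periods into segments with these integers as lengths. Changeovers cost 0 in the first period of a segment and 1 elsewhere, and all other costs are zero. Create $q$ products, each with demand $B$ in the last period. A schedule has zero cost exactly when it devotes each segment to a single product. Such a schedule exists exactly when the required partition does. ∎

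## 7. Conclusions

With stationary costs, the multiple product changeover problem can be approximated within a constant factor in quasi-polynomial time. No approximation scheme runs in such time unless all of NP can be solved in it. The loss in Theorem 3 is essentially confined to the changeover term, since setup and holding costs enter the bound with a factor of $1+\varepsilon$.

Our results also place the computational success of single product cuts in context. The test problems of Magnanti and Vachani give all products the same costs. Proposition 1 shows that with unequal costs even a complete description of each single product polytope can leave a gap of order $\sqrt T$. Formulations with a better worst case must use inequalities that link the products.

Three questions remain. The most important is whether a constant factor can be achieved in polynomial time, perhaps through a new family of multiple product inequalities. The second is the best possible constant, which we have not tried to optimize. The third is whether similar guarantees hold when holding costs vary arbitrarily with both the product and the period.
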